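# EXACT MINIMAX CONSTANTS FOR THE NONPARAMETRIC PART OF A PARTIALLY LINEAR ERRORS-IN-VARIABLES MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partially linear model with mean $X^\top\beta+g(T)$ and additive error in $X$, Liang, Härdle and Carroll estimate $g$ by smoothing residuals. Measurement error then raises the noise variance from $\sigma^2$ to $\sigma^2+\beta^\top\Sigma_{uu}\beta$. We determine how much of this loss can be recovered, for an equispaced design, homoscedastic errors with four moments and a function $g$ with known Lipschitz constant. The asymptotic minimax constant in the supremum norm is found in closed form, as a function of the Lipschitz constant $\lambda$ of the rough part of $E(X|T)$. Residual smoothing is optimal exactly when $\lambda$ reaches an explicit threshold. Below it, an estimator with two bandwidths is optimal. We also find the exact price of not knowing $\lambda$, over any sufficiently wide bounded range. There is no price if and only if a certain squared correlation is at most $0.9807\ldots$, and the price is always a factor less than $2^{1/3}$.

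*Key words and phrases.* Adaptation, exact constant, measurement error, minimax lower bound, partially linear model, supremum norm.

## 1. Introduction and background

Suppose that $(Y_i,W_i)$, $1\le i\le n$, are observed at the design points $T_i=i/n$, where

$$Y_i=X_i^\top\beta+g(T_i)+\varepsilon_i,\qquad W_i=X_i+U_i,\qquad X_i=h(T_i)+V_i. \tag{1}$$

The covariate $X_i$ has fixed dimension, and $g$ and $h$ are unknown functions. The errors $V_i,U_i,\varepsilon_i$ are centered and uncorrelated, with covariances $B,\Sigma_{uu},\sigma^2$. Only $\Sigma_{uu}$ is known.

Liang, Härdle and Carroll (1999) assumed that $g$ and $h$ are Lipschitz. They estimated $\beta$ by a correction for attenuation, and $g$ by

$$\hat g(t)=\sum_{i=1}^n\omega_{ni}(t)\,(Y_i-W_i^\top\hat\beta). \tag{2}$$

By their Theorem 4.1, this behaves like an ordinary smoother with noise variance

$$v=\sigma^2+\beta^\top\Sigma_{uu}\beta .$$

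The estimator (2) makes no use of the smoothness of $h$. That smoothness allows us to estimate $W_i-h(T_i)$, which is correlated with the noise in the residual. With $\Sigma=B+\Sigma_{uu}$, the squared multiple correlation is

$$\rho^2=\beta^\top\Sigma_{uu}\Sigma^{-1}\Sigma_{uu}\beta/v .$$

Write $r^2=1-\rho^2$. If $h$ were known, regression calibration [Carroll, Ruppert and Stefanski (1995)] would reduce $v$ to $r^2v$. When $h$ is no smoother than $g$, however, the cost of estimating it has the same order as the gain.

We solve this trade-off exactly. Let $L$ be the Lipschitz constant of $g$, and $\lambda$ that of $\Sigma^{-1/2}h$. A twice differentiable component of $h$ may be ignored in computing $\lambda$. Put

$$q=\frac{\lambda\rho\sqrt v}{L},\qquad
A(q)=\begin{cases}\{r\sqrt{1-q}+\rho\sqrt q\}^2,&0\le q\le\rho^2,\\ 1,&\rho^2<q\le\infty.\end{cases} \tag{3}$$

The function $A$ increases continuously from $r^2$ to 1. We show that the minimax error in the supremum norm is asymptotic to $C(q)b$, where

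$$C(q)=\{LvA(q)\}^{1/3},\qquad b=(n^{-1}\log n)^{1/3}.$$

Thus $v$ can be replaced by $vA(q)$, and by nothing smaller.

An analyst will seldom know $\lambda$, and an estimator tuned to too small a value is biased. One might expect that protection against this bias must use up part of the gain. Our second result is that it need not. If $\rho^2\le0.9807\ldots$, one estimator attains $C(q)$ for all $\lambda$ in a given bounded range. For larger $\rho^2$ and a wide range this is impossible, and we compute the exact loss.

For one directly observed regression function, the exact constant is due to Korostelev (1993). In the Lipschitz case it is $(Lv)^{1/3}$. Donoho (1994) related such constants to optimal recovery, and Bertin (2004) treated anisotropic classes. Our proof for known $\lambda$ follows their scheme, and its new part is the solution of the problem for the correlated pair $(g,h)$. Lepski (1992) and Tsybakov (1998) studied exact constants when the smoothness exponent is unknown, so that the classes have different rates. Here all classes have the same rate, and the unknown smoothness is that of a nuisance function. Related work on measurement error concerns efficient estimation of parameters [Ma and Carroll (2006)] and rates of convergence [Lee, Han and Park (2018)]. We know of no earlier exact constant for $g$ in (1).

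Our adaptive estimator borrows multiscale testing [Dümbgen and Spokoiny (2001)], polyhedral confidence sets [Juditsky and Nemirovski (2020)] and the comparison of pairs of classes [Cai and Low (2005)]. The matching lower bound uses the sparse detection boundary of Ingster (1997); see also Donoho and Jin (2004).

Section 2 constructs the estimators. Sections 3 and 4 treat known and unknown smoothness, respectively. Section 5 gives some numerical values and Section 6 some open questions. The Appendix contains the proofs.

## 2. Definition of the estimators

Let

$$a=-\Sigma^{-1}\Sigma_{uu}\beta,\qquad R_i=Y_i-W_i^\top\beta,\qquad Z_i=a^\top W_i,\qquad f=a^\top h .$$

Then $R_i-Z_i$ and $Z_i$ are uncorrelated. Their means are $(g-f)(T_i)$ and $f(T_i)$, and their variances are $r^2v$ and $\rho^2v$.

The parameters are estimated by differencing, as in Yatchew (1997). Let $\hat S$ be half the average outer product of the successive differences of $(W_i^\top,Y_i)^\top$. Put

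$$\hat\Sigma=\hat S_{ww},\qquad \hat\beta=(\hat\Sigma-\Sigma_{uu})^{-1}\hat S_{wy},\qquad \hat v=\hat S_{yy}-2\hat\beta^\top\hat S_{wy}+\hat\beta^\top\hat\Sigma\hat\beta .$$

Substitution gives $\hat a,\hat\rho,\hat R_i,\hat Z_i$. In the definitions below, unknown parameters are replaced by these estimates. An estimator is set to zero whenever it is undefined.

Let $K_s(u)=s^{-1}(1-|u|/s)_+$. Fix a small $\eta>0$ and a finite set $\mathcal S\subset(0,\infty)$ with largest element $\bar s$. Let $\mathcal G$ consist of the multiples of $\eta b$ in $[\bar sb,1-\bar sb]$. For $t\in\mathcal G$ and $s\in\mathcal S$, take weights $\omega_{is}(t)$ proportional to $K_s\{(T_i-t)/b\}$ and summing to one. Define

$$\hat\alpha_s(t)=b^{-1}\sum_i\omega_{is}(t)(\hat R_i-\hat Z_i),\qquad \hat\mu_s(t)=b^{-1}\sum_i\omega_{is}(t)\hat Z_i .$$

It is enough to define estimators on $\mathcal G$. Elsewhere in $[\bar sb,1-\bar sb]$ we use the nearest grid point. Each of the two end intervals is cut into $\lceil\bar s/\eta\rceil$ equal pieces, and on each piece we use the average of the $\hat R_i$.

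For known $\lambda$, the estimator is

$$\hat g(t)=b\{\hat\alpha_{s_1}(t)+\hat\mu_{s_2}(t)\}, \tag{4}$$

where $s_1\le s_2$ are chosen in $\mathcal S$ to minimize

$$\mathcal E(s_1,s_2)=\frac L3\{s_1+q(s_2-s_1)\}+\frac23\Big\{v\Big(\frac{r^2}{s_1}+\frac{\rho^2}{s_2}\Big)\Big\}^{1/2}. \tag{5}$$

If $s_1=s_2$, this reduces to (2).

For unknown $\lambda$ we work with vectors $z=(\gamma,(\alpha_s,\mu_s)_{s\in\mathcal S})$, in which $\gamma$ is a candidate for $g(t)/b$. Let $F(q)$ be the polyhedron

$$|\gamma-\alpha_s-\mu_s|\le Ls/3,\qquad |\mu_s-\mu_{s'}|\le qL|s-s'|/3\qquad(s,s'\in\mathcal S).$$

We use the convention $0\cdot\infty=0$. Give the linear form $\ell(z)=\sum_s(c_s\alpha_s+d_s\mu_s)$ the norm

$$\|\ell\|^2=\frac{2v}3\Big\{r^2\int\Big(\sum_s c_sK_s\Big)^2+\rho^2\int\Big(\sum_s d_sK_s\Big)^2\Big\}.$$

Let $\mathcal L$ be a finite set of nonzero forms that is closed under change of sign and contains all contrasts $\ell_{ss'}(z)=\mu_s-\mu_{s'}$, $s\ne s'$. Put

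$$N(z)=\max_{\ell\in\mathcal L}\frac{\ell(z)}{\|\ell\|},\qquad D_q(z)=\max_{s\ne s'}\frac{\{\ell_{ss'}(z)-qL|s-s'|/3\}_+}{\|\ell_{ss'}\|}.$$

Neither function involves $\gamma$, so both can be applied to the data vector $\hat z(t)=(\hat\alpha_s(t),\hat\mu_s(t))_s$.

Let $\mathcal Q$ consist of $\infty$ and a finite grid in $[0,1]$ containing 0 and 1. Define

$$\hat q=\min\Big\{q\in\mathcal Q:\max_{t\in\mathcal G}D_q(\hat z(t))\le1+\eta\Big\},$$

$$\mathcal C_q(t)=\{z\in F(q):N(\hat z(t)-z)+D_{\hat q}(z)\le1+3\eta\}. \tag{6}$$

The adaptive estimator is

$$\hat g(t)=b\min_{q\in\mathcal Q,\ q\ge\hat q}\Big[\inf\{\gamma:z\in\mathcal C_q(t)\}+(1+3\eta)^2\kappa\,C(q)\Big], \tag{7}$$

with $\kappa$ given in (9) below. Each infimum is a linear program.

The essential feature is the term $D_{\hat q}(z)$ in (6): a candidate that is rougher than $\hat q$ is allowed less noise. If $f$ is rough at many places, noise pushes one of them over the threshold that defines $\hat q$. If it is rough at few places, the largest noise among those places is small.

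The sets $\mathcal S,\mathcal L,\mathcal Q$ are chosen in the proofs. They grow slowly with $n$, while $\eta$ decreases slowly to zero.

## 3. Main results

Fix constants $L>0$ and $M,\Lambda<\infty$, and let $0\le\lambda\le\Lambda$.

**ASSUMPTION 1.** The parameter $\theta=(\beta,\sigma^2,B)$ lies in a compact set $\Theta$ on which $\sigma^2>0$, $B$ is positive definite and $\Sigma_{uu}\beta\ne0$.

**ASSUMPTION 2.** The vectors $(V_i,U_i,\varepsilon_i)$ are independent and centered, with covariance $\operatorname{diag}(B,\Sigma_{uu},\sigma^2)$. Their norms have fourth moments at most $M$, and $M$ is large enough to allow the normal law for every $\theta\in\Theta$.

**ASSUMPTION 3.** $|g(t)-g(t')|\le L|t-t'|$. Also $h=h_0+h_1$, where $h,h_0',h_0''$ are bounded in norm by $M$ and

$$\|\Sigma^{-1/2}\{h_1(t)-h_1(t')\}\|\le\lambda|t-t'| .$$

Assumption 1 gives $0<\rho<1$. Let $\mathcal P(\theta,\lambda)$ be the set of models (1) satisfying Assumptions 2 and 3. In the theorems, $q$ is the value (3), and $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$.

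**THEOREM 3.1.** *Let Assumptions 1–3 hold, with $L$ and $\lambda$ known.*

(i) *There is an estimator of the form (4) such that, for every $\delta>0$,*

$$\sup_{\theta\in\Theta}\ \sup_{P\in\mathcal P(\theta,\lambda)}P\{\|\hat g-g\|_\infty>(1+\delta)C(q)b\}\to0 .$$

(ii) *For every $\theta\in\Theta$ and $\delta>0$,*

$$\inf_{\tilde g}\ \sup_{P\in\mathcal P(\theta,\lambda)}P\{\|\tilde g-g\|_\infty>(1-\delta)C(q)b\}\to1 .$$

*The infimum is over all estimators. The bound holds even if $\theta$ is known and the errors are normal.*

**THEOREM 3.2.** *Under Assumptions 1–3, consider estimators (2) with $\hat\beta$ uniformly root-$n$ consistent and with nonrandom weights satisfying $\sup_t\sum_i|\omega_{ni}(t)|=O(1)$. For each $(\theta,\lambda)$, their best constant in the sense of Theorem 3.1 is $(Lv)^{1/3}$. Hence this family contains an asymptotically minimax estimator if and only if $\lambda\ge\rho L/\sqrt v$.*

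**REMARKS.** (i) For $0<q\le\rho^2$, the optimal bandwidths are $s_1b$ and $s_2b$, where

$$s_1=\frac{sr}{\sqrt{1-q}},\qquad s_2=\frac{s\rho}{\sqrt q},\qquad s^3=\frac{v}{L^2\sqrt{A(q)}} . \tag{8}$$

The two terms of (5) then equal $C(q)/3$ and $2C(q)/3$.

(ii) If $h$ has two bounded derivatives, we may take $\lambda=0$. For normal errors the effective variance is then $r^2v=\sigma^2+\beta^\top\operatorname{cov}(X|W,T)\beta$. The error of (2) exceeds the minimax error by the factor $r^{-2/3}$, which is unbounded as $\rho\to1$.

## 4. Unknown smoothness

Put $w=(1-\rho^2)^{1/3}$. The function $(1-w^3)(1+w)^3$ is increasing on $[0,5/8]$, because $2w^3+w^2<1$ there. Let $w_*=0.2681\ldots$ be the point of this interval where it equals 2. Define

$$\kappa=\begin{cases}1,&w\ge w_*,\\[2pt] \dfrac{(2/\rho^2)^{1/3}}{1+w},&w<w_*.\end{cases} \tag{9}$$

Then $\kappa$ is continuous in $\rho$ and $1\le\kappa<2^{1/3}$. It equals 1 exactly when $\rho^2\le1-w_*^3=0.9807\ldots$.

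**THEOREM 4.1.** *Let Assumptions 1–3 hold, with $L$ known and $\lambda\in[0,\Lambda]$ unknown.*

(i) *There is an estimator of the form (7) such that, for every $\delta>0$,*

$$\sup_{\theta\in\Theta}\ \sup_{0\le\lambda\le\Lambda}\ \sup_{P\in\mathcal P(\theta,\lambda)}P\{\|\hat g-g\|_\infty>(1+\delta)\kappa\,C(q)b\}\to0 .$$

(ii) *If $\theta\in\Theta$ and $\Lambda\ge2L/(\rho\sqrt v)$, then for every $\delta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde g}\ \max_{\lambda\in\{0,\Lambda\}}\ \sup_{P\in\mathcal P(\theta,\lambda)}P\{\|\tilde g-g\|_\infty>(1-\delta)\kappa\,C(q)b\}\ge\frac12 .$$

*This holds even if $\theta$ is known and the errors are normal.*

The same method attains the constant of Theorem 3.2 when neither Lipschitz constant is known.

**THEOREM 4.2.** *Let Assumptions 1–3 hold, with $L$ unknown in a given compact subset of $(0,\infty)$. There is an estimator such that, for every $\delta>0$,*

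$$P\{\|\hat g-g\|_\infty>(1+\delta)(Lv)^{1/3}b\}\to0$$

*uniformly in $L,\theta,\lambda$ and $P$. It is therefore asymptotically minimax wherever $\lambda\ge\rho L/\sqrt v$.*

## 5. Numerical example

The table gives the variance ratio $A(q)$ for four values of $q$, and the price of adaptation $\kappa$.

| $\rho^2$ | $q=0$ | $q=\rho^2/100$ | $q=\rho^2/4$ | $q\ge\rho^2$ | $\kappa$ |
|---|---|---|---|---|---|
| 0.25 | 0.750 | 0.792 | 0.928 | 1 | 1 |
| 0.50 | 0.500 | 0.571 | 0.831 | 1 | 1 |
| 0.90 | 0.100 | 0.164 | 0.531 | 1 | 1 |
| 0.99 | 0.010 | 0.039 | 0.338 | 1 | 1.040 |

Asymptotically, (2) needs $1/A(q)$ times as many observations to match (4). For scalar $X$ with reliability $B/\Sigma$, we have $\rho^2=(1-B/\Sigma)\beta^2\Sigma_{uu}/v$. Large gains therefore require substantial measurement error, and adaptation is free whenever the reliability is at least $0.02$.

## 6. Discussion

The improvement over (2) is in the constant, not the rate. The lower bounds use normal errors, so a smaller constant may be possible for a particular nonnormal law.

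The closed form depends on the Lipschitz condition, under which $|u|$ is the extremal shape both for $K_s$ and for $K_s-K_{s'}$. We have not treated other Hölder exponents, heteroscedastic errors or irregular designs. Theorems 4.1 and 4.2 also leave open the exact price of adapting to $L$ and $\lambda$ together.

## APPENDIX

Unless stated otherwise, $\eta,\mathcal S,\mathcal L,\mathcal Q$ are fixed, and order symbols are uniform in $\theta,\lambda,P$ and $t\in\mathcal G$. We use $nb^3=\log n$ and the identities

$$\int|u|K_s(u)\,du=\frac s3,\qquad \int K_s^2=\frac2{3s},\qquad \int(K_s-K_{s/k})^2=\frac{2(1-k)^2}{3s}\quad(0<k\le1). \tag{10}$$

The true vector $z^\circ(t)$ has coordinates $\gamma=g(t)/b$ and

$$\mu_s=b^{-1}a^\top\Big\{h_0(t)+\int K_s(u)h_1(t+bu)\,du\Big\},\qquad \alpha_s=b^{-1}\int K_s(u)g(t+bu)\,du-\mu_s .$$

**LEMMA A.1.** *With $q$ as in (3), $z^\circ(t)\in F(q)$. Its coordinates satisfy*

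$$\hat\alpha_s(t)-\alpha_s=b^{-1}\sum_i\omega_{is}(t)\{R_i-Z_i-E(R_i-Z_i)\}+o_P(1),$$

$$\hat\mu_s(t)-\mu_s=b^{-1}\sum_i\omega_{is}(t)(Z_i-EZ_i)+o_P(1).$$

*Moreover, $\|\hat g-g\|_\infty\le\max_{\mathcal G}|\hat g-g|+L\eta b+o_P(b)$.*

*Proof.* The function $a^\top h_1$ has Lipschitz constant at most $\lambda(a^\top\Sigma a)^{1/2}=qL$. If $\xi$ has density $K_1$, then $\int K_s(u)\varphi(t+bu)\,du=E\varphi(t+bs\xi)$ and $E|\xi|=1/3$. This gives both sets of inequalities defining $F(q)$.

The successive differences are 1-dependent, with bounded fourth moments and means $O(1/n)$. Hence $\hat S$ and all the parameter estimates have errors $O_P(n^{-1/2})$. Also

$$E\max_{t\in\mathcal G}\Big\|\sum_i\omega_{is}(t)(V_i+U_i)\Big\|^2=O\{(nb^2)^{-1}\}=o(1),$$

so the local averages of $W_i$ are uniformly $O_P(1)$. Estimating the parameters thus changes each local average by $O_P(n^{-1/2})$. Replacing sums by integrals contributes $O(1/n)$. The curvature of $h_0$ contributes $O(b^2)$, since $K_s$ is symmetric. All three errors are $o_P(b)$.

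Interpolation costs at most $L\eta b$. On each of the finitely many end pieces, the bias is at most $L\eta b$ and the random error is $O_P\{(nb)^{-1/2}\}=o_P(b)$. ∎

**LEMMA A.2.** *For a fixed nonzero form $\ell$, uniformly over nonrandom nonempty sets $G\subset\mathcal G$,*

$$\max_{t\in G}\frac{\ell(\hat z(t)-z^\circ(t))}{\|\ell\|}=e(G)+o_P(1),\qquad e(G)=\Big\{\frac{\log|G|}{\log(1/b)}\Big\}^{1/2}.$$

*Proof.* Put $x_n=\{2\log(1/b)\}^{1/2}$, so that $x_n^2\sim\frac23\log n$. By Lemma A.1, the ratio equals $\{1+o(1)\}S_t/x_n+o_P(1)$. Here $S_t$ is a standardized sum of $O(nb)$ independent terms, each with third absolute moment $O\{(nb)^{-3/2}\}$. Write $\bar\Phi$ for the standard normal tail. The Berry–Esseen theorem gives

$$\sup_x|P(S_t>x)-\bar\Phi(x)|=O\{(nb)^{-1/2}\}=O(b/\sqrt{\log n}).$$

Write $e=e(G)$. Since $|G|=b^{-e^2}=O(1/b)$, we have $e\le1+o(1)$. For $0<\delta<1/2$, a union bound gives

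$$P\{\max_GS_t>(e+\delta)x_n\}\le b^{\delta^2}+O(1/\sqrt{\log n})\to0 .$$

If $e\le\delta$, Chebyshev's inequality for one $S_t$ shows that $\max_GS_t\ge(e-2\delta)x_n$ with probability tending to one. If $e>\delta$, choose a fixed fraction of the points of $G$ with disjoint windows. The corresponding $S_t$ are independent. Each exceeds $(e-\delta)x_n$ with probability at least a constant times $b^{(e-\delta)^2}/\sqrt{\log n}$, because the Berry–Esseen error is of smaller order. These probabilities sum to at least a constant times $b^{-\delta^2}/\sqrt{\log n}$, which tends to infinity. So some exceedance occurs with probability tending to one. ∎

For $0\le q_1\le q_2\le\infty$, put $\bar q=(q_1+q_2)/2$. For $c\ge1$, $0<k<1$ and $\vartheta\ge0$, define

$$\mathcal B=1+\bar q(c-1)+\vartheta q_1c\,\frac{1-k}k,$$

$$\mathcal V=\max\Big[r^2+\frac{\rho^2}c\{1-\vartheta(1-k)-\vartheta(1-\vartheta)(1-k)^2\},\ \frac{\rho^2}c\vartheta^2(1-k)^2\Big].$$

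**LEMMA A.3.** *Suppose that $\mathcal S$ contains $s,cs,cs/k$, and that $\mathcal L$ contains $\ell=\alpha_s+(1-\vartheta)\mu_{cs}+\vartheta\mu_{cs/k}$. If $z\in F(\bar q)$ and $N(z)+D_{q_1}(z)\le\tau$, where $\tau\ge1$, then*

$$|\gamma|\le\tau\Big\{\frac{Ls\mathcal B}3+\frac23\Big(\frac{v\mathcal V}s\Big)^{1/2}\Big\}. \tag{11}$$

*The minimum over $s>0$ of the expression in braces is $(Lv\mathcal B\mathcal V)^{1/3}$.*

*Proof.* Write

$$\gamma=(\gamma-\alpha_s-\mu_s)+(\mu_s-\mu_{cs})+\vartheta(\mu_{cs}-\mu_{cs/k})+\ell(z).$$

Bound the first two terms using $F(\bar q)$, the third using $D_{q_1}$ and the last using $N$. This gives

$$|\gamma|\le Ls\mathcal B/3+\vartheta\|\ell_{cs,cs/k}\|D_{q_1}(z)+\|\ell\|N(z).$$

By (10), the larger of the two coefficients on the right is $\frac23(v\mathcal V/s)^{1/2}$. The last assertion is the arithmetic–geometric mean inequality. ∎

**LEMMA A.4.** *For $0<x_1\le x_2$,*

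$$(0.8x_1^2+0.2x_2^2)^{1/2}+\frac{x_2^2-x_1^2}{32x_2}\le0.52x_1+0.48x_2, \tag{12}$$

$$\min\Big\{\frac{2x_1+x_2}{\sqrt8},\ 0.52x_1+0.48x_2\Big\}\le\Big(\frac{x_1^{2/3}+x_2^{2/3}}2\Big)^{3/2}. \tag{13}$$

*Proof.* By homogeneity, take $x_2=1$ and $x_1=x$. The left side of (12) is at most

$$x+(1-x)\Big\{\frac{0.2(1+x)}{5^{-1/2}+x}+\frac{1+x}{32}\Big\}.$$

The function in braces is convex, and is below $0.48$ at $x=0$ and at $x=1$. This proves (12).

The right side of (13) is concave in $x$. It equals the first linear function at $x=0$ and the second at $x=1$. At $x=(3/4)^{3/2}$ it equals $0.8184\ldots$, while the linear functions equal $0.8128\ldots$ and $0.8177\ldots$. It therefore dominates the first to the left of this point and the second to the right. ∎

The next inequality is the main step in the proof of adaptation.

**LEMMA A.5.** *Let $\Gamma=\inf_{c,k,\vartheta}(\mathcal B\mathcal V)^{1/3}$ and $w_j=A(q_j)^{1/3}$. Then $2\Gamma\le\kappa(w_1+w_2)$.*

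*Proof.* If $q_1\ge\rho^2$, take $c=1$ and $\vartheta=0$, which gives $\Gamma\le1$. Since $\Gamma$ is nondecreasing in $q_1,q_2$ and $A$ is continuous, we may now assume that $0<q_1<\rho^2$. For $q_j\le\rho^2$, write

$$x_j=\sqrt{q_j},\qquad y_j=\sqrt{1-q_j},\qquad H_j=ry_j+\rho x_j=w_j^{3/2}.$$

Take $c=\vartheta=1$ and $k\ge5/13$. Then $(1-k)^2\le k$, and

$$\mathcal B\mathcal V=(y_1^2+x_1^2/k)(r^2+\rho^2k)=H_1^2+(\rho y_1\sqrt k-rx_1/\sqrt k)^2 .$$

Let $k_1=rx_1/(\rho y_1)$, which is less than 1. If $k_1\ge5/13$, the choice $k=k_1$ gives $\Gamma\le w_1$ and we are done. Assume from now on that $k_1<5/13$. At $k=5/13$, the last square is at most $k(\rho y_1-rx_1)^2=k(1-H_1^2)$. Hence

$$\Gamma^3\le(8w_1^3+5)/13. \tag{14}$$

*Case 1: $q_2>\rho^2$ and $w_1\ge5/8$.* Here $w_2=1$. The result follows from (14), since

$$13(1+w_1)^3-8(8w_1^3+5)=3(1-w_1)(17w_1^2+4w_1-9)\ge0 .$$

*Case 2: $q_2>\rho^2$ and $w_1<5/8$.* Put $x=x_1/\rho$, and take

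$$c=1,\qquad k=x/2,\qquad \vartheta=\{\rho^2(1-k)(2-k)\}^{-1}.$$

The two entries of $\mathcal V$ then agree, and

$$\mathcal V=\frac4{\rho^2(4-x)^2},\qquad \mathcal B=\frac{4+3x}{4-x}.$$

Since $16(4+3x)\le(4+x)^3$, we obtain

$$\frac{2\Gamma}\kappa\le\chi\,\frac{4+x}{4-x},\qquad \chi=\frac{(2/\rho^2)^{1/3}}\kappa . \tag{15}$$

We have $w\le w_1<5/8$, so the definition of $\kappa$ gives $\chi\le1+w$.

As a function of $x\in[0,1]$, $w_1=\{r\sqrt{1-\rho^2x^2}+\rho^2x\}^{2/3}$ is concave, with end values $w$ and 1. Thus $x\le(w_1-w)/(1-w)$. After this bound is substituted, the right side of (15) is convex in $w_1$. To show that it is at most $1+w_1$, it suffices to check $w_1=w$ and $w_1=5/8$. The first check is $\chi\le1+w$. The second is

$$\chi\,\frac{37-40w}{27-24w}\le\frac{13}8 . \tag{16}$$

For $w\le11/40$, (16) follows from $\chi\le1+w$ and

$$13(27-24w)-8(1+w)(37-40w)=(11-40w)(5-8w)\ge0 .$$

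For $11/40\le w\le5/8$ we have $w>w_*$, so $\chi=\{2/(1-w^3)\}^{1/3}$. The logarithmic derivative of the left side of (16) is

$$\frac{w^2}{1-w^3}-\frac{192}{(37-40w)(27-24w)} .$$

This is negative, because $w(37-40w)<9$, $w(27-24w)<8$ and $72<192(1-w^3)$. So (16) holds throughout.

*Case 3: $q_2\le\rho^2$.* We use two choices of $(\vartheta,k)$. For each, $\mathcal B=1-\bar q+cm_1$ and $\mathcal V\le r^2+\rho^2m_2/c$, as follows:

$$\begin{aligned}
&\vartheta=1,\ \ k=\tfrac25:&& m_1=2x_1^2+\tfrac12x_2^2,&& m_2=\tfrac25;\\
&\vartheta=\tfrac12,\ \ k=\frac{x_1}{2x_2}:&& m_1=\frac{x_2(2x_1+x_2)}2,&& m_2=\frac{2x_1+x_2}{4x_2}.
\end{aligned} \tag{17}$$

Let $c=(\rho/r)\{(1-\bar q)m_2/m_1\}^{1/2}$. If $c\ge1$, then

$$\Gamma^{3/2}\le r\sqrt{1-\bar q}+\rho\sqrt{m_1m_2}. \tag{18}$$

If $c<1$, decrease $q_2$ toward $q_1$. At $q_2=q_1$, the two choices give $c=2/(5k_1)$ and $c=1/(\sqrt2k_1)$, both greater than 1. So $c=1$ at some intermediate value $q_2'$. When $c=1$, $\mathcal B$ does not involve $\bar q$. Hence (18) holds for the original $\Gamma$, with $q_2'$ in place of $q_2$ on the right. The bounds we derive from (18) increase with $H_2$, so this replacement is harmless.

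For the first choice, use $r\le\rho y_2/x_2$ and $(y_1+y_2)^2\ge8y_2(y_1-y_2)$ to get

$$r\Big\{\sqrt{1-\bar q}-\frac{y_1+y_2}2\Big\}\le\frac{r(y_1-y_2)^2}{4(y_1+y_2)}\le\frac{\rho(x_2^2-x_1^2)}{32x_2}.$$

Together with (12), (18) and $y_1\ge y_2$, this gives $\Gamma^{3/2}\le0.52H_1+0.48H_2$.

For the second choice, $\sqrt{m_1m_2}=(2x_1+x_2)/\sqrt8$. Also $\sqrt{1-\bar q}\le(2y_1+y_2)/\sqrt8$, since $y_2\le y_1$. Hence $\Gamma^{3/2}\le(2H_1+H_2)/\sqrt8$. Applying (13) to $H_1,H_2$ gives $2\Gamma\le w_1+w_2$. ∎

The following is a case of the bound of Ingster (1997). We include its short proof.

**LEMMA A.6.** *Let $1/2<D<1$, $0<e<1-D$, $\pi=J^{e^2-1}$ and $m=\{D+o(1)\}\sqrt{2\log J}$. As $J\to\infty$, the squared Hellinger distance between $\mathrm N(0,1)$ and $(1-\pi)\mathrm N(0,1)+\pi\mathrm N(m,1)$ is $o(1/J)$.*

*Proof.* Let $\xi$ be standard normal and $Q=\exp(m\xi-m^2/2)$. Apply $(\sqrt{1+x}-1)^2\le\min(x^2,|x|)$ to $x=\pi(Q-1)$. The squared distance is at most

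$$\pi^2+\pi^2E\{Q^2;\,\xi\le\sqrt{2\log J}\}+\pi E\{Q;\,\xi>\sqrt{2\log J}\}.$$

The first term is $J^{2e^2-2}$. By normal tail bounds, the other two are at most $J^{-1+2\{e^2-(1-D)^2\}+o(1)}$ and $J^{-1+e^2-(1-D)^2+o(1)}$. All three are $o(1/J)$. ∎

**Construction for the lower bounds.** Fix $\theta$ and take normal errors. A *profile* is a compactly supported pair $(g_*,f_*)$ with Lipschitz constants at most $L$ and $qL$. Given finitely many profiles, take $J\asymp1/b$ disjoint cells centered at design points $t_j$, wide enough to contain the rescaled supports. Assign a profile to each cell and put, in that cell,

$$g(t)=b\,g_*\Big(\frac{t-t_j}b\Big),\qquad h(t)=b\,f_*\Big(\frac{t-t_j}b\Big)\frac{\Sigma a}{\rho^2v}.$$

Both functions vanish outside the cells. For large $n$, the resulting model belongs to $\mathcal P(\theta,\lambda)$.

The data are equivalent to the independent normal variables $R_i-Z_i$ and $W_i$, with covariances $r^2v$ and $\Sigma$. The cells are therefore independent copies of one normal shift experiment. If two profiles differ by $(g_*,f_*)$, their Mahalanobis distance in this experiment is $\{d+o(1)\}\sqrt{2\log J}$, where

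$$d^2=\frac3{2v}\int\Big\{\frac{(g_*-f_*)^2}{r^2}+\frac{f_*^2}{\rho^2}\Big\}. \tag{19}$$

We call $d$ their *separation*.

**PROOF OF THEOREM 3.1.** (i) By Lemmas A.1 and A.2, simultaneously for all $s_1\le s_2$ in $\mathcal S$, the error of (4) is at most

$$\{\mathcal E(s_1,s_2)+L\eta+o_P(1)\}b .$$

The infimum of $\mathcal E$ is at most $C(q)$. To see this, use (8) if $0<q\le\rho^2$, take $s_1=s_2$ if $q>\rho^2$, and let $s_2\to\infty$ if $q=0$. By continuity and compactness, one finite set $\mathcal S$ achieves $\mathcal E\le(1+\eta)C(q)$ for every $\theta\in\Theta$. Estimating the parameters changes $\mathcal E$ by $o_P(1)$. This proves the claim for any fixed $\delta$, if $\eta$ is small enough. A diagonal sequence with $\eta\to0$ proves it for all $\delta$ at once.

(ii) We may assume $q\le\rho^2$, since the classes are nested and $C$ is constant beyond that point. Fix $d<1$, and multiply $s_1,s_2$ in (8) by $d^{2/3}$. Take

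$$f_*(u)=Lq(s_2-|u|)_+,\qquad g_*(u)=f_*(u)+L(1-q)(s_1-|u|)_+,$$

with $f_*=0$ if $q=0$. By (19), this profile has separation $d$ from zero. Also $g_*(0)=d^{2/3}C(q)$.

Assign $\pm(g_*,f_*)$ to the cells with independent fair signs. The Bayes error for one sign is

$$\bar\Phi\big[\{d+o(1)\}\sqrt{2\log J}\big]=J^{-d^2+o(1)}.$$

Any procedure thus recovers all signs with probability at most $(1-J^{-d^2+o(1)})^J$, which tends to zero. An estimator with error less than $d^{2/3}C(q)b$ recovers them all. Choose $d$ with $d^{2/3}>1-\delta$. ∎

**PROOF OF THEOREM 3.2.** The choice $s_1=s_2=(v/L^2)^{1/3}$ in (4) has the form (2) and attains $(Lv)^{1/3}$.

Conversely, take $h=0$ and normal errors. Replacing $\hat\beta$ by $\beta$ changes (2) by $O_P\{(\log n/n)^{1/2}\}=o_P(b)$. The resulting estimator depends only on the $R_i$, which are independent $\mathrm N(g(T_i),v)$. Repeat the preceding argument in this experiment, with $g_*(u)=L(s-|u|)_+$ and $L^2s^3/v=d^2$. Then $g_*(0)=d^{2/3}(Lv)^{1/3}$, which gives Korostelev's lower bound $(Lv)^{1/3}$. Finally, $A(q)=1$ exactly when $q\ge\rho^2$. ∎

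**PROOF OF THEOREM 4.1(i).** Let $q^*$ be the smallest element of $\mathcal Q$ not below the true $q$. Choose $\mathcal Q$ so fine that $C(q^*)\le(1+\eta)C(q)$ for all $\theta$ and $\lambda$.

Let $\mathcal K\subset(0,\infty)\times(0,1)$ be a compact set containing all possible $(v,\rho)$ in its interior. Fix $q_1\le q_2$ in $\mathcal Q$ and a point of $\mathcal K$. By Lemma A.5, some $(s,c,k,\vartheta)$ makes the expression in braces in (11) strictly smaller than

$$(1+3\eta)\,\kappa\,\{C(q_1)+C(q_2)\}/2 .$$

The same choice works in a neighborhood of that point. Hence finitely many choices suffice for all of $\mathcal K$ and all pairs $q_1,q_2$. Let $\mathcal S$ and $\mathcal L$ contain their bandwidths and forms.

*Step 1: any two candidates are close.* Suppose that $(\hat v,\hat\rho)\in\mathcal K$, which has probability tending to one. Let $\hat q\le q_1\le q_2$ and $z_j\in\mathcal C_{q_j}(t)$, and put $z=(z_1-z_2)/2$. Then $z\in F(\bar q)$. The functions $N$ and $D_{\hat q}$ are even and convex, and $D_{q_1}\le D_{\hat q}$. So (6) gives $N(z)+D_{q_1}(z)\le1+3\eta$. By Lemma A.3,

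$$|\gamma_1-\gamma_2|\le(1+3\eta)^2\kappa\,\{C(q_1)+C(q_2)\}, \tag{20}$$

where $\kappa$ and $C$ are evaluated at the estimated parameters.

*Step 2: the truth is a candidate.* We first use the true parameters in $N$ and $D_q$. By Lemma A.2,

$$\max_{\mathcal G}D_{q^*}(\hat z)\le\max_{\mathcal G}N(\hat z-z^\circ)\le1+o_P(1). \tag{21}$$

We claim that, for each fixed $q'\in\mathcal Q$,

$$\max_{\mathcal G}\{N(\hat z-z^\circ)+D_{q'}(z^\circ)\}\le\max\Big\{1,\ \max_{\mathcal G}D_{q'}(\hat z)\Big\}+\eta+o_P(1). \tag{22}$$

Points with $D_{q'}(z^\circ)=0$ are covered by (21). Group the other points by a contrast attaining $D_{q'}(z^\circ)$, and by the integer $j$ for which $j\eta<D_{q'}(z^\circ)\le(j+1)\eta$. These groups are nonrandom. Their number is bounded, because $\lambda\le\Lambda$.

On such a group $G$, the upper half of Lemma A.2 gives

$$N(\hat z-z^\circ)+D_{q'}(z^\circ)\le e(G)+(j+1)\eta+o_P(1).$$

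Its lower half, applied to the contrast that defines $G$, gives

$$\max_GD_{q'}(\hat z)\ge j\eta+e(G)-o_P(1).$$

These two bounds prove (22).

Since $\mathcal Q$ is finite, (22) also holds at $q'=\hat q$. Estimating the parameters changes $N$ and $D_q$ by factors $1+o_P(1)$. By (21), (22) and the definition of $\hat q$, with probability tending to one we have $\hat q\le q^*$ and $z^\circ(t)\in\mathcal C_{q^*}(t)$ for every $t\in\mathcal G$.

*Step 3: conclusion.* On this event, the term $q=q^*$ in (7) gives

$$\hat g(t)-g(t)\le(1+3\eta)^2\kappa\,C(q^*)b .$$

Inequality (20), applied to $z^\circ(t)$ and any other candidate, gives the same bound for $g(t)-\hat g(t)$. By Lemma A.1 and the continuity of $\kappa$ and $C$,

$$\|\hat g-g\|_\infty\le\{(1+3\eta)^2(1+\eta)\kappa\,C(q)+L\eta+o_P(1)\}b .$$

A diagonal sequence with $\eta\to0$ completes the proof. ∎

**PROOF OF THEOREM 4.1(ii).** If $\kappa=1$, use Theorem 3.1(ii). Otherwise $\rho^2>2/3$ and

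$$\kappa\{C(0)+C(\infty)\}=(2Lv/\rho^2)^{1/3}.$$

At $\lambda=\Lambda$ we have $q\ge2$, so $C(q)=C(\infty)$. It therefore suffices to show the following. If $c_0,c_1\ge0$ and $c_0+c_1<(2Lv/\rho^2)^{1/3}$, then, uniformly over estimators,

$$\sup_{\mathcal P(\theta,0)}P(\|\tilde g-g\|_\infty>c_0b)+\sup_{\mathcal P(\theta,\Lambda)}P(\|\tilde g-g\|_\infty>c_1b)\ge1-o(1). \tag{23}$$

Put $\nu=\rho^2-r^2\in(0,1)$ and $\Delta(u)=L(s-|u|)_+$. Consider three profiles:

$$\text{low: }(-\Delta,0),\qquad \text{high: }(\Delta,2\nu\Delta),\qquad \text{decoy: }((1-2\nu)\Delta,0).$$

The low and decoy profiles are allowed when $\lambda=0$, and all three are allowed when $\lambda=\Lambda$. We have $1-\nu=2r^2$ and $4r^2\rho^2+\nu^2=1$. By (19), the separation of high from low is

$$d=2(L^2s^3/v)^{1/2}/\rho ,$$

and that of high from decoy is $D=\nu d$.

As $d\uparrow\rho^{-2}$, we have $2Ls\to(2Lv/\rho^2)^{1/3}$ and $D\to2-\rho^{-2}>1/2$. We can thus fix $s$ so that

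$$1<d<\rho^{-2},\qquad D>1/2,\qquad 2Ls>c_0+c_1 .$$

Since $d+D=2\rho^2d<2$, there is an $e$ with $d-1<e<1-D$. Put $\pi=J^{e^2-1}$.

Assign profiles independently to the cells. Under $\mathbb P_0$, low and decoy each have probability $1/2$. Under $\mathbb P_1$, low, decoy and high have probabilities $1/2$, $(1-\pi)/2$ and $\pi/2$. Label cell $j$ "high" if $\tilde g(t_j)>(c_0-Ls)b$, and "low" otherwise. Let $E_0$ be the event that every low cell is labeled low, and $E_1$ the event that every high cell is labeled high. An error of at most $c_0b$ implies $E_0$, and an error of at most $c_1b$ implies $E_1$.

The event $E_0$ depends only on the data and the set of low cells. That set has the same law under $\mathbb P_0$ and $\mathbb P_1$. Given the set, each remaining cell reduces by sufficiency to the pair of laws in Lemma A.6. There are at most $J$ such cells, so the total variation distance tends to zero. Hence

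$$\mathbb P_0(E_0)=\mathbb P_1(E_0)+o(1). \tag{24}$$

Let $p_-$ and $p_+$ be the densities of the data in a low and a high cell. Under $\mathbb P_1$, the profiles are independent given the data. Whatever the labeling rule,

$$\mathbb P_1(E_0\cap E_1)\le\Big\{1-\frac12\int\min(p_-,\pi p_+)\Big\}^J .$$

The integral is at least the $p_-$-probability that $\pi p_+\ge p_-$. This probability is $J^{-x^2+o(1)}$, where

$$x=\frac d2+\frac{1-e^2}{2d}.$$

We have $0<x<1$, because $(d-1)^2<e^2$. Thus $\mathbb P_1(E_0\cap E_1)\to0$. With (24), this gives $\mathbb P_0(E_0)+\mathbb P_1(E_1)\le1+o(1)$, which proves (23). ∎

**PROOF OF THEOREM 4.2.** Use the construction (6)–(7) with the following changes.

- Drop the coordinates $\alpha_s$, and put $\hat\mu_s(t)=b^{-1}\sum_i\omega_{is}(t)\hat R_i$.
- Use the norm $\|\sum d_s\mu_s\|^2=\frac{2v}3\int(\sum d_sK_s)^2$.
- Replace $\mathcal Q$ by a fine grid of values of $L$, including the largest possible value.
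- Define $F(L)$ by $|\gamma-\mu_s|\le Ls/3$ and $|\mu_s-\mu_{s'}|\le L|s-s'|/3$. Define $D_L$ from the second set of inequalities, as before.
- Replace $\kappa C(q)$ by $(Lv)^{1/3}$.

The true vector, with $\mu_s=b^{-1}\int K_s(u)g(t+bu)\,du$, lies in $F(L)$. Lemmas A.1 and A.2 hold with the same proofs, and so do Steps 2 and 3 above.

For Step 1, let $L_1\le L_2$ and $x_j=\sqrt{L_j}$. Use the identity

$$\gamma=(\gamma-\mu_s)+\vartheta(\mu_s-\mu_{s/k})+\{(1-\vartheta)\mu_s+\vartheta\mu_{s/k}\}.$$

For either choice in (17), the argument of Lemma A.3 gives

$$|\gamma|\le\tau\Big\{\frac{sm_1}3+\frac23\Big(\frac{vm_2}s\Big)^{1/2}\Big\}.$$

The minimum of the expression in braces is $(vm_1m_2)^{1/3}$. By (12) and (13), for one of the two choices this is at most $\{(L_1v)^{1/3}+(L_2v)^{1/3}\}/2$. This is the bound that Step 1 requires. ∎
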